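# First-Order Sensitivity of Strongly Monotone Composite Variational Inequalities with Semidefinite, Second-Order Cone and Curved Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linearly constrained variational inequality (VI) defined by $q+EG(E^Tx)$, with $G$ smooth and strongly monotone, Pang and Sun characterized the directional derivatives of the invariant $E^Tx$ with respect to $q$ and the right-hand side $b$. They asked what happens under nonlinear and semidefinite constraints. We treat both questions without assuming that solutions or multipliers are unique. Our hypotheses are primal and dual Slater conditions and the existence of one strictly complementary solution, all imposed on the nonpolyhedral constraints only. For second-order cones, the invariant is calm and has a derivative in every feasible direction, and this derivative solves an affine VI over the same cone. Under a recession condition, calmness and directional differentiability also hold for a class of analytic convex constraints that includes quadratic and log-sum-exp constraints. For the semidefinite cone, an explicit directional VI gives the derivative when only $q$ or only $b$ varies, and in every feasible direction if all solutions are nondegenerate. Examples show that differentiability can fail for joint perturbations of a degenerate semidefinite problem, and that without strict complementarity it can fail on a disk.

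## 1 Introduction

Since Robinson introduced strong regularity [13], the differentiation of solutions of variational inequalities (VIs) has mostly rested on conditions that isolate the solution. For semidefinite programs, Sun [18] identified strong regularity with constraint nondegeneracy plus the strong second-order sufficient condition. Bonnans, Cominetti and Shapiro [1, 3] allow multiple multipliers, but their derivative formulas use second-order sufficiency. The recent stability results in [4, 16, 20] likewise concern isolated primal solutions. Non-isolated solutions are studied in [2, 15] for nonlinear programs, under regularity or growth conditions, and in [12] for VIs on polyhedra; see also [3, Section 4.9].

Our starting point is the work of Pang and Sun [11]. If a VI is defined by a map $q+EG(E^Tx)$ with $G$ strongly monotone, then $v=E^Tx$ is constant on the solution set. For affine $G$ and constraints $Ax\le b$, their Theorem 4 shows that this invariant has a derivative along every direction $(q',b')$ that preserves solvability, and obtains it from a directional affine VI (AVI). Their Theorem 9 covers nonlinear $G$. They close with two questions. Does the theory extend to nonlinear convex constraints? Does it extend to semidefinite constraints in the absence of strong regularity or strong second-order sufficiency?

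A constraint qualification alone is not enough (Example 2). A natural further hypothesis is the existence of one strictly complementary solution, which is known to give error bounds and quadratic growth [5, 21]. The difficulty is that a perturbation selects extreme points of the solution and multiplier sets, where strict complementarity may be lost. At such points the primal-dual solution map need not be calm [5, Example 2], so we work with the invariant directly.

Under primal and dual Slater conditions on the nonpolyhedral constraints, we first characterize the directions in which $v$ is differentiable (Theorem 3). We then give an explicit directional VI for a class of directions that we call regular (Theorem 5). With one strictly complementary solution, the main conclusions are as follows.

- For second-order cone constraints, $v$ is calm and differentiable in every feasible direction (Theorem 10). Theorem 12 is the counterpart for analytic constraints of a composite convex form, under a recession condition.
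- For semidefinite constraints, all feasible directions $(q',0)$ and $(0,b')$ are regular. If every solution is nondegenerate, then all feasible directions are regular (Theorem 7). No second-order condition is used.
- For degenerate semidefinite problems, the joint pointwise Hölder exponent is $3/4$, and this is sharp. Along a ray, $v$ can move like $\tau^{5/6}$ (Theorem 7 and Example 8).

For linear constraints, our hypotheses reduce to solvability, and we recover parts (a) and (b) of [11, Theorem 4]. To our knowledge, the conclusions above are new for non-isolated solutions.

Several tools come from earlier work. The parabolic paths and the curvature term of Section 2.1 are those of [1, 3]; what we add is a matching lower estimate without second-order sufficiency. The rescaling in Theorem 3 is borrowed from interior-point methods [10]. Lemma 9 is a block version of the Dikin–Stewart–Todd bound on scaled projections (see [17]), proved by a gap argument like the layering in [19].

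## 2 Monotone-Plus Conic AVIs

Let $\mathcal C=\mathbb R^m_+\times\mathcal Q$ be a cone in a Euclidean space $\mathbb Y$. In the *semidefinite case*, $\mathcal Q$ is the cone of positive semidefinite matrices of order $p\ge0$. In the *second-order case*, it is a product of Lorentz cones. We write $a_Q$ for the $\mathcal Q$-component of $a\in\mathbb Y$, and $a_i$ for its $m$ scalar components.

Fix a linear map $A:\mathbb R^n\to\mathbb Y$, an $n\times\ell$ matrix $E$, and a positive definite, possibly asymmetric, matrix $G$. The AVI $(q,b)$ asks for $x\in K(b)\triangleq\{x: b-Ax\in\mathcal C\}$ such that
$$(\xi-x)^T(q+EGE^Tx)\ge0\qquad\forall\,\xi\in K(b).$$
With the slack $s=b-Ax$, its Karush–Kuhn–Tucker (KKT) system is
$$q+EGE^Tx+A^*\lambda=0,\qquad \mathcal C\ni s\perp\lambda\in\mathcal C.\tag{1}$$
Define the sets of primal and dual points
$$\mathcal P(b)\triangleq\{(E^Tx,\,b-Ax):x\in K(b)\},\qquad \mathcal D(q)\triangleq\{(u,\lambda)\in\mathbb R^\ell\times\mathcal C: q+Eu+A^*\lambda=0\}.$$
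Let $\mathcal R$ be the convex set of data for which both are nonempty. The nominal pair $(q,b)$ is fixed, and throughout this section we assume the following.

**Relaxed Slater condition.** There exist $x^\sharp\in K(b)$, with slack $s^\sharp$, and $(u^\sharp,\lambda^\sharp)\in\mathcal D(q)$ such that $s^\sharp_Q$ and $\lambda^\sharp_Q$ lie in $\operatorname{int}\mathcal Q$.

For $p=0$ this says only that $(q,b)\in\mathcal R$. The dual half follows from the assumption $K(b)_\infty\cap\ker E^T=\{0\}$ of [11, Section 4], where $K(b)_\infty$ is the recession cone. Indeed, the convex cone $\operatorname{range}E+A^*\mathcal C$ then has polar $\{0\}$, so it is all of $\mathbb R^n$.

We use three standard facts.

- *Hoffman's lemma* [9]. For a finite system of linear equations and inequalities with a fixed matrix, the right-hand sides that make it consistent form a closed set. For these, the distance from any point to the solution set is at most a fixed multiple of the residual.
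- *Conic duality* (a consequence of [14, Theorem 20.1]). If a conic linear program has finite value and a feasible point that satisfies the nonpolyhedral constraint strictly, then its dual attains the same value.
- *Monotonicity theorem* [6]. A semialgebraic or globally subanalytic real function on $(0,\varepsilon)$ has a limit in $[-\infty,\infty]$ at $0$.

**Lemma 1.** There is a constant $c$ such that the following hold for all $(\hat q,\hat b)\in\mathcal R$ near $(q,b)$.

(a) The AVI $(\hat q,\hat b)$ has a KKT pair of norm at most $c$. Every solution has a multiplier, and $E^Tx$ has the same value $\hat v=v(\hat q,\hat b)$ at all solutions.

(b) Put $v\triangleq v(q,b)$ and $u\triangleq Gv$. For every KKT pair $(\hat x,\hat\lambda)$ of $(\hat q,\hat b)$, with slack $\hat s$, and all $(\tilde v,\tilde s)\in\mathcal P(\hat b)$ and $(\tilde u,\tilde\lambda)\in\mathcal D(\hat q)$,
$$\|\hat v-v\|^2+\langle\hat s,\tilde\lambda\rangle+\langle\tilde s,\hat\lambda\rangle\le c\left[\|\tilde v-v\|^2+\|\tilde u-u\|^2+\langle\tilde s,\tilde\lambda\rangle\right].\tag{2}$$

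*Proof.* Apply Hoffman's lemma to the constraints other than membership in $\mathcal Q$. It moves the two Slater points by $O(\|\hat q-q\|+\|\hat b-b\|)$ to points $(\tilde v,\tilde s)\in\mathcal P(\hat b)$ and $(\tilde u,\tilde\lambda)\in\mathcal D(\hat q)$. Their $\mathcal Q$-components stay in a compact subset of $\operatorname{int}\mathcal Q$. For $x\in K(\hat b)$ with slack $s$,
$$\hat q^Tx=\langle\tilde\lambda,s\rangle-\langle\tilde\lambda,\hat b\rangle-\tilde u^TE^Tx.$$
Thus a bound on $\|E^Tx\|$ and an upper bound on $\hat q^Tx$ together bound $|\hat q^Tx|$ and $s_Q$. By Hoffman's lemma, $x$ can then be replaced by a point of $K(\hat b)$ of bounded norm with the same $E^Tx$, $\hat q^Tx$ and $s_Q$. Hence
$$f(y)\triangleq\inf\{\hat q^Tx: x\in K(\hat b),\ E^Tx=y\}$$
is proper, closed and convex, and the infimum is attained when finite. The operator $G+\partial f$ is maximal and strongly monotone, so it has a unique zero $\hat v$. The solutions of the AVI are exactly the minimizers defining $f(\hat v)$, and they have multipliers by conic duality.

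For arbitrary points as in (b), subtract the two dual equations and multiply by the difference of the primal vectors. This gives
$$(\hat v-\tilde v)^T(G\hat v-\tilde u)+\langle\hat s,\tilde\lambda\rangle+\langle\tilde s,\hat\lambda\rangle=\langle\tilde s,\tilde\lambda\rangle.$$
Positive definiteness of $G$ and Young's inequality yield (2).

Applied to the moved Slater points, (2) bounds $\hat v$, $\hat s_Q$ and $\hat\lambda_Q$ uniformly. Once these three and the complementarity pattern of the scalar constraints are fixed, (1) becomes one of finitely many linear systems, with a bounded right-hand side. Hoffman's lemma provides a bounded KKT pair. □

By (2), the nominal KKT set is a product $S\times\Lambda$ of the solution set and the multiplier set, and $\lambda_Q$ is bounded on $\Lambda$. Put $w\triangleq q+Eu$, so that $w=-A^*\lambda$ for all $\lambda\in\Lambda$. A KKT pair is *strictly complementary* if $s_Q+\lambda_Q\in\operatorname{int}\mathcal Q$. Nothing is required of its scalar components.

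A direction $(q',b')$ is *feasible* if $(q(\tau),b(\tau))\triangleq(q,b)+\tau(q',b')$ lies in $\mathcal R$ for all small $\tau>0$. Our subject is the limit
$$v'(q,b;q',b')\triangleq\lim_{\tau\downarrow0}\frac{v(q(\tau),b(\tau))-v}{\tau}.\tag{3}$$
The derivative of $w$ studied in [11] is $q'+EGv'$. Unlike in the polyhedral case, (3) may fail to exist.

**Example 2** (compare [3, Example 4.54]). Minimize $\frac12(x_1-1)^2-\tau x_2$ over the unit disk, so that $E^Tx=x_1$. At $\tau=0$ the solution $(1,0)$ is unique, the constraint gradient is nonzero, and the multiplier is zero. For $\tau>0$, optimality gives $(1-x_1)^3(1+x_1)=\tau^2x_1^2$ with $0<x_1<1$. Hence $1-x_1\sim2^{-1/3}\tau^{2/3}$. □

The first theorem says when (3) exists, and shows that the derivative is then the invariant of another AVI over $\mathcal C$, up to a translation. Let $e\in\operatorname{int}\mathcal C$ be the identity element. Let $F$ be the logarithmic barrier of $\mathcal C$, normalized so that $-\nabla F(a)=a^{-1}$. For $a\in\operatorname{int}\mathcal C$, the quadratic representation $H_a$ of $a^{-1/2}$ is a self-adjoint automorphism of $\mathcal C$. It is semialgebraic in $a$ and satisfies $H_aa=e$ and $H_ae=-\nabla F(a)$ [8]. For matrices, $H_aZ=a^{-1/2}Za^{-1/2}$.

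**Theorem 3.** For a feasible direction $(q',b')$, the following are equivalent.

(a) The limit (3) exists.

(b) The quotient in (3) is bounded along some sequence $\tau_k\downarrow0$.

(c) There are points of $\mathcal P(b(\tau))$ and $\mathcal D(q(\tau))$ for which the bracket in (2) is $O(\tau^2)$.

In this case there exist $y^0\in\mathbb R^\ell$ and a subspace $W\subseteq\mathbb R^\ell\times\mathbb Y$, depending on $G$ only through $(v,u)$, with the following property. For every $r\in\mathbb R^\ell$, the derivative $v'(q,b;q'+Er,b')$ is the unique $y$ such that, for some $\sigma$ and $\mu$,
$$(y-y^0,\ \sigma-e)\in W,\qquad(y^0-Gy-r,\ \mu-e)\in W^\perp,\qquad\mathcal C\ni\sigma\perp\mu\in\mathcal C.\tag{4}$$

If we write $W=\{(\tilde E^T\xi,-\tilde A\xi)\}$, then (4) is the KKT system of an AVI with matrix $\tilde EG\tilde E^T$ on the strictly feasible set $\{\xi:e-\tilde A\xi\in\mathcal C\}$.

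*Proof.* Exact KKT pairs show that (a) implies (c). Inequality (2) shows that (c) implies (b). The quotient is semialgebraic in $\tau$, so (b) implies (a).

Assume these statements hold. Condition (c) persists when $q'$ is replaced by $q'+Er$, since $\tilde u$ can be replaced by $\tilde u-\tau r$. Consider the barrier problem
$$\operatorname*{minimize}_x\ \ (q(\tau)-\tau^3A^*e+Eu)^Tx+\tfrac12\|E^Tx-v\|^2+\tau^2F(a),\qquad a\triangleq b(\tau)+\tau^3e-Ax.$$
Its domain is nonempty. For $(\tilde u,\tilde\lambda)\in\mathcal D(q(\tau))$, its linear term equals $(u-\tilde u)^TE^Tx+\langle\tilde\lambda+\tau^3e,a\rangle$ up to a constant. The objective is therefore a strictly convex function of $(E^Tx,a)$ with compact level sets. Let $(v+\tau y^0_\tau,a_\tau)$ be its minimizer and put $H_\tau\triangleq H_{a_\tau}$. The optimality condition is
$$q(\tau)-\tau^3A^*e+E(u+\tau y^0_\tau)+\tau^2A^*H_\tau e=0,$$
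so these objects are semialgebraic in $\tau$. Define $W_\tau\triangleq\{(\tau^{-1}E^Td,-H_\tau Ad):d\in\mathbb R^n\}$.

Take bounded KKT pairs $(x_\tau,\lambda_\tau)$, with slacks $s_\tau$, for the data $(q(\tau)+\tau Er,b(\tau))$. Set
$$y_\tau\triangleq\tau^{-1}(E^Tx_\tau-v),\qquad\sigma_\tau\triangleq H_\tau(s_\tau+\tau^3e),\qquad\mu_\tau\triangleq\tau^{-2}H_\tau^{-1}(\lambda_\tau+\tau^3e).$$
Then $\sigma_\tau,\mu_\tau\in\mathcal C$ and $\langle\sigma_\tau,\mu_\tau\rangle=O(\tau)$. Subtracting the equations of the barrier problem from those of the KKT system gives
$$(y_\tau-y_\tau^0,\ \sigma_\tau-e)\in W_\tau,\qquad(y^0_\tau-Gy_\tau-r,\ \mu_\tau-e)\in W_\tau^\perp.$$
The orthogonality of these two vectors reads
$$(y^0_\tau-y_\tau)^T(y^0_\tau-Gy_\tau-r)+\langle e,\sigma_\tau+\mu_\tau\rangle=\langle e,e\rangle+O(\tau).$$
Since $y_\tau$ converges, $y^0_\tau$, $\sigma_\tau$ and $\mu_\tau$ are bounded. By the monotonicity theorem, $y^0_\tau$ tends to some $y^0$, and the orthogonal projector onto $W_\tau$ tends to the projector onto some subspace $W$. Neither limit involves $r$, and both involve $G$ only through $(v,u)$. Passing to the limit along a subsequence gives (4). Finally, two solutions of (4) satisfy
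$$(y_1-y_2)^TG(y_1-y_2)=\langle\sigma_1-\sigma_2,\mu_1-\mu_2\rangle\le0,$$
so $y$ is unique. □

### 2.1 An explicit directional VI

The data of (4) are defined by a limit. We now construct a directional problem from the nominal data alone. Sections 2.1 and 2.2 concern the semidefinite case. The matrix components of slacks $s,s',s''$ are denoted by $X,X',X''$, and those of $\lambda,\lambda'$ by $Y,Y'$, with the same decorations. Definiteness "on a subspace" refers to the quadratic form, and $Z_{UV}$ is the block of $Z$ associated with subspaces $U$ and $V$.

The tangent cone $T(a)$ of $\mathcal C$ at $a$ consists of all $h$ with $h_i\ge0$ whenever $a_i=0$ and $h_Q\succeq0$ on $\ker a_Q$. Its dual cone is $\mathcal C\cap a^\perp$. If $a,g\in\mathcal C$ and $g_Q\succ0$, a Schur complement shows that for some $c>0$,
$$a+h+c\|h\|^2g\in\mathcal C\qquad\text{for all }h\in T(a)\text{ with }\|h\|\le1/c.\tag{5}$$

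Consider the following system in $(x,\lambda)\in S\times\Lambda$ and $(x',u',\lambda')$:
$$q'+Eu'+A^*\lambda'=0,\qquad s'\triangleq b'-Ax'\in T(s)\cap\lambda^\perp,\qquad\lambda'\in T(\lambda)\cap s^\perp.\tag{6}$$
We call $(q',b')$ *regular* if (6) has a solution in which $X'$ or $Y'$ is positive definite on $\ker X\cap\ker Y$. Let
$$S'\triangleq\operatorname*{argmin}_{x\in S}\,(q')^Tx,\qquad\Lambda'\triangleq\operatorname*{argmin}_{\lambda\in\Lambda}\,\langle b',\lambda\rangle.$$
Even without the two orthogonality conditions, (6) implies, for all $\tilde\lambda\in\Lambda$ and all $\tilde x\in S$ with slack $\tilde s$,
$$0\le\langle\tilde\lambda,s'\rangle=\langle b',\tilde\lambda\rangle+w^Tx',\qquad0\le\langle\lambda',\tilde s\rangle=(q')^T\tilde x+\langle\lambda',b\rangle+(u')^Tv.\tag{7}$$
So if $s'$ is orthogonal to some multiplier, it is orthogonal to exactly those in $\Lambda'$. The same holds for $\lambda'$ and the slacks of $S'$. In particular, (6) forces $(x,\lambda)\in S'\times\Lambda'$.

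Suppose that (6) is solvable. For $x\in S'$, let
$$D(x)\triangleq\{x':b'-Ax'\in T(s)\cap\lambda^\perp\},$$
which does not depend on the choice of $\lambda\in\Lambda'$. With $X^\dagger$ the pseudoinverse, define
$$\begin{aligned}\kappa(x,x')&\triangleq\sup_{\lambda\in\Lambda'}\langle Y,X'X^\dagger X'\rangle,\\ \varphi(y)&\triangleq\inf\{(q')^Tx'+\kappa(x,x'):\ x\in S',\ x'\in D(x),\ E^Tx'=y\}.\end{aligned}\tag{8}$$
The nominal solution $x$ is a variable in (8). Let $\bar\varphi$ be the lower semicontinuous hull of $\varphi$.

**Lemma 4.** Let $x\in S'$ and $x'\in D(x)$. Call $x''$ admissible if $x+\tau x'+\tau^2x''\in K(b(\tau))$ for all small $\tau>0$. Then $\kappa(x,x')$ is the infimum of $w^Tx''$ over the admissible $x''$. Moreover, $\varphi$ is convex.

*Proof.* Let $I\triangleq\{i:s_i=s_i'=0\}$, and let $N_1$ be the null space of the form $X'$ on $\ker X$. With $s''\triangleq-Ax''$, consider
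$$\text{minimize }w^Tx''\quad\text{subject to}\quad s''_i\ge0\ \ (i\in I),\qquad X''-X'X^\dagger X'\succeq0\text{ on }N_1.\tag{9}$$
In $X+\tau X'+\tau^2X''$, the Schur complement of the block on $\operatorname{range}X$ is the restriction to $\ker X$ of
$$\tau X'+\tau^2(X''-X'X^\dagger X')+O(\tau^3).$$
Hence admissible vectors are feasible in (9). Conversely, suppose a feasible $x''$ satisfies the matrix inequality strictly. By Finsler's lemma, $kX'+X''-X'X^\dagger X'\succ0$ on $\ker X$ for large $k$, so $x''$ is admissible.

A large multiple of $x^\sharp-x$ is strictly feasible in this sense. The infimum over admissible vectors therefore equals the value of (9). The dual of (9) maximizes $\langle Y,X'X^\dagger X'\rangle$ over all $\lambda\in\mathcal C$ with $w+A^*\lambda=0$ and $\langle\lambda,s\rangle=\langle\lambda,s'\rangle=0$. This set is $\Lambda'$, so conic duality proves the first assertion.

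Consequently, $\varphi(y)$ is the infimum of $(q')^Tx'+w^Tx''$ subject to $x\in S'$, $s'\perp\Lambda'$, $E^Tx'=y$, and feasibility of the parabola for small $\tau$. These conditions define a convex set of tuples $(x,x',x'',y)$. □

**Theorem 5.** (a) If (6) is solvable, then $(q',b')$ is feasible and the limit (3) exists.

(b) If $(q',b')$ is regular, then $\bar\varphi$ is proper, and $v'(q,b;q',b')$ is the unique solution $y$ of the directional VI
$$(\eta-y)^TGy+\bar\varphi(\eta)-\bar\varphi(y)\ge0\qquad\forall\,\eta\in\mathbb R^\ell.\tag{10}$$

*Proof.* Mark a solution of (6) with bars. By (5), if $k$ is large, then for all small $\tau$,
$$\begin{aligned}\bar x_\tau&\triangleq\bar x+\tau\bar x'+k\tau^2(x^\sharp-\bar x)\in K(b(\tau)),\\ (\bar u_\tau,\bar\lambda_\tau)&\triangleq(u,\bar\lambda)+\tau(\bar u',\bar\lambda')+k\tau^2(u^\sharp-u,\lambda^\sharp-\bar\lambda)\in\mathcal D(q(\tau)).\end{aligned}$$
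The orthogonality conditions in (6) make the bracket in (2) of order $\tau^2$ for these points. Theorem 3 gives (a).

For (b), choose the barred solution as in the definition of regularity, and put $N\triangleq\ker\bar X\cap\ker\bar Y$. Let $(x_\tau,\lambda_\tau)$ be bounded KKT pairs of $(q(\tau),b(\tau))$, and let $y$ be the limit of $y_\tau\triangleq\tau^{-1}(E^Tx_\tau-v)$. The affine function
$$\Delta_\tau(\xi)\triangleq\tau^{-2}\langle\bar\lambda,b(\tau)-A\xi\rangle+\tau^{-1}(q')^T(\xi-\bar x)$$
has gradient $\tau^{-2}(w+\tau q')$. Set $\delta\triangleq\limsup_{\tau\downarrow0}\Delta_\tau(x_\tau)$.

*Step 1: a priori bounds.* Fix $\varepsilon\in[0,1)$. Let $\xi_\tau\triangleq(1-\varepsilon)x_\tau+\varepsilon\bar x_\tau$, with slack $t_\tau\triangleq b(\tau)-A\xi_\tau\in\mathcal C$, whose matrix component we call $\Xi_\tau$. These slacks are bounded, and (2) gives $\langle\bar\lambda+\tau\bar\lambda',t_\tau\rangle=O(\tau^2)$. For any fixed $\mu\in T(\bar\lambda)$, (5) gives $\langle\bar\lambda+\tau\mu,t_\tau\rangle\ge-O(\tau^2)$. Subtracting,
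$$\langle\bar\lambda'-\mu,\ t_\tau\rangle\le O(\tau).\tag{11}$$
The choices $\mu=0$ and $\mu=2\bar\lambda'$ yield $\langle\bar\lambda',t_\tau\rangle=O(\tau)$. Therefore
$$\langle\bar\lambda,t_\tau\rangle=O(\tau^2),\qquad(q')^T(\xi_\tau-\bar x)=\langle\bar\lambda',t_\tau-\tau b'\rangle-(\bar u')^T(E^T\xi_\tau-v)=O(\tau).\tag{12}$$
With $\varepsilon=0$, this shows that $\delta$ is finite.

*Step 2: an affine minorant of $\varphi$.* Since $x_\tau$ solves its AVI, every $\xi\in K(b(\tau))$ satisfies
$$\Delta_\tau(x_\tau)\le\Delta_\tau(\xi)+\left(\tau^{-1}(E^T\xi-v)-y_\tau\right)^TGy_\tau.$$
Along an admissible parabola from Lemma 4, $\Delta_\tau$ tends to $(q')^Tx'+w^Tx''$. Taking limits and then infima gives
$$\delta\le\varphi(\eta)+(\eta-y)^TGy\qquad\forall\,\eta.$$
The same inequality holds for $\bar\varphi$. It remains to prove that $\bar\varphi(y)\le\delta$.

*Step 3: construction of directions in $D(x)$.* Now let $\varepsilon>0$. Along a sequence $\tau\downarrow0$, the points $\xi_\tau$ converge to some $x\in S$, and $x\in S'$ by (12). Since $X\succeq\varepsilon\bar X$,
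$$\ker X=V\oplus U,\qquad V\triangleq\operatorname{range}\bar Y,\qquad U\triangleq\ker X\cap\ker\bar Y\subseteq N.$$
Let $d_\tau\triangleq\tau^{-1}(\xi_\tau-x)$, which may be unbounded. We have $b'-Ad_\tau=\tau^{-1}(t_\tau-s)$, with matrix component $Z_\tau\triangleq\tau^{-1}(\Xi_\tau-X)$.

By (12), $(\Xi_\tau)_{VV}=O(\tau^2)$. Also $(\Xi_\tau)_{UU}\to0$, so semidefiniteness gives $(\Xi_\tau)_{UV}=o(\tau)$. Thus $d_\tau$ satisfies the following linear system in $x'$ up to a residual that tends to zero:
$$\begin{gathered}E^Tx'=y^\varepsilon\triangleq(1-\varepsilon)y+\varepsilon E^T\bar x',\qquad X'_{VV}=0,\qquad X'_{UV}=0,\\ s'_i\ge0\ \text{ if }s_i=0,\qquad s_i'=0\ \text{ if }\bar\lambda_i>0.\end{gathered}\tag{13}$$
A solution of (13) lies in $D(x)$ as soon as $X'_{UU}\succeq0$. We obtain such a solution $x'_\tau=d_\tau+o(1)$ in each of the two cases of regularity.

Suppose $\bar X'\succ0$ on $N$. Hoffman's lemma shows that (13) is consistent and has solutions $x'_\tau=d_\tau+o(1)$. Since $(Z_\tau)_{UU}\succeq\varepsilon\bar X'_{UU}+O(\tau)$, we have $(X'_\tau)_{UU}\succeq0$ for small $\tau$.

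Suppose $\bar Y'\succ0$ on $N$. The form $\bar Y'$ is positive semidefinite on $\ker\bar Y=\operatorname{range}\bar X\oplus N$. It vanishes on $\operatorname{range}\bar X$ because $\bar\lambda'\perp\bar s$. If $\Pi$ is the orthogonal projector onto $N$, it follows that $\mu=\bar\lambda'-\gamma(0,\Pi)$ lies in $T(\bar\lambda)$ for small $\gamma>0$. By (11), $(Z_\tau)_{UU}$ is bounded, so along a subsequence it tends to some $Z^\infty\succeq0$. Add the equation $X'_{UU}=Z^\infty$ to (13) and apply Hoffman's lemma to the enlarged system.

*Step 4: the curvature term.* The matrix $\Xi_\tau^{1/2}X^\dagger\Xi_\tau^{1/2}$ tends to an orthogonal projector. Hence $\Xi_\tau X^\dagger\Xi_\tau\preceq(1+o(1))\Xi_\tau$. Every $\lambda\in\Lambda'$ satisfies $XY=0$ and $\langle\lambda,t_\tau\rangle=\langle\bar\lambda,t_\tau\rangle$. Therefore
$$\|(X^\dagger)^{1/2}Z_\tau Y^{1/2}\|_F^2=\tau^{-2}\langle Y,\Xi_\tau X^\dagger\Xi_\tau\rangle\le(1+o(1))\,\tau^{-2}\langle\bar\lambda,t_\tau\rangle.$$
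The right side is bounded by (12), and $Y$ is bounded on $\Lambda'$. Replacing $Z_\tau$ by $X'_\tau$ thus changes the left side by $o(1)$, uniformly in $\lambda$. Along our sequence,
$$\varphi(y^\varepsilon)\le(q')^Tx'_\tau+\kappa(x,x'_\tau)\le\Delta_\tau(\xi_\tau)+o(1)=(1-\varepsilon)\Delta_\tau(x_\tau)+\varepsilon\Delta_\tau(\bar x_\tau)+o(1).$$
The quantity $\Delta_\tau(\bar x_\tau)$ has a finite limit that does not depend on $\varepsilon$. Letting $\tau\downarrow0$ and then $\varepsilon\downarrow0$ gives $\bar\varphi(y)\le\delta$.

By Step 2, $\bar\varphi$ is proper, $\bar\varphi(y)=\delta$, and (10) holds. Uniqueness follows from the positive definiteness of $G$. □

### 2.2 Regular directions

Theorem 5 does not assume strict complementarity. That condition serves to solve (6).

**Lemma 6.** Let $(x^0,\lambda^0)$ be a strictly complementary KKT pair. There is a constant $c$ such that the following hold for every feasible direction $(q',b')$.

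(a) There exist $x'$ and $\lambda^1\in\Lambda'$ with $b'-Ax'\in T(s^0)\cap(\lambda^1)^\perp$ and $\|x'\|\le c\|b'\|$.

(b) There exist $(u',\lambda')$ and $x^1\in S'$ with $q'+Eu'+A^*\lambda'=0$, $\lambda'\in T(\lambda^0)\cap(s^1)^\perp$ and $\|(u',\lambda')\|\le c\|q'\|$.

*Proof.* Minimize $\langle\lambda^0,s'\rangle$ subject to $s'=b'-Ax'\in T(s^0)$. The scalar constraints are consistent because the direction is feasible. By Hoffman's lemma they have a solution of norm $O(\|b'\|)$. Adding an $O(\|b'\|)$ multiple of $x^\sharp-x^0$ makes it satisfy the matrix constraint, and a larger multiple makes that constraint strict.

The objective is nonnegative. Since $Y^0\succ0$ on $\ker X^0$, it also bounds the block of $X'$ on $\ker X^0$. So there is a minimizing sequence along which the objective and this block are $O(\|b'\|)$. Keeping both fixed, Hoffman's lemma replaces each term by a feasible point of norm $O(\|b'\|)$. Hence a minimizer of that size exists. Conic duality gives $\lambda^1\in\mathcal C\cap(s^0)^\perp$ with $A^*\lambda^1=A^*\lambda^0$ and $\lambda^1\perp s'$. Thus $\lambda^1\in\Lambda$, and $\lambda^1\in\Lambda'$ by (7).

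For (b), minimize $\langle s^0,\lambda'\rangle$ subject to $q'+Eu'+A^*\lambda'=0$ and $\lambda'\in T(\lambda^0)$. The same argument, with $(u^\sharp-u,\lambda^\sharp-\lambda^0)$ in place of $x^\sharp-x^0$, gives a minimizer of norm $O(\|q'\|)$. Duality gives $d$ such that $E^Td=0$ and $s^0-Ad\in\mathcal C$ is orthogonal to both $\lambda^0$ and $\lambda'$. Then $x^1\triangleq x^0+d$ lies in $S$, and in $S'$ by (7). □

**Theorem 7.** In the semidefinite case, suppose that a strictly complementary KKT pair $(x^0,\lambda^0)$ exists.

(a) A feasible direction $(q',b')$ is regular, so that (3) exists and is the unique solution of (10), in each of the following situations:

1. $b'\in\operatorname{range}A$, in particular $b'=0$;
2. $q'\in\operatorname{range}E$, in particular $q'=0$;
3. $\operatorname{range}A+\big(T(s)\cap(\lambda^0)^\perp\big)=\mathbb Y$ for every $x\in S$;
4. every KKT pair is strictly complementary, in particular $p=0$.

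(b) There is a constant $c$ such that for all $(\hat q,\hat b)\in\mathcal R$ near $(q,b)$, with $\alpha\triangleq\|\hat q-q\|$ and $\beta\triangleq\|\hat b-b\|$,
$$\|v(\hat q,\hat b)-v\|\le c\left(\alpha+\beta+\alpha^{1/4}\beta^{1/2}+\alpha^{1/2}\beta^{1/4}\right).\tag{14}$$

Condition 3 is the strict Robinson constraint qualification. It holds if every solution is nondegenerate, that is, if $\operatorname{range}A$ and the lineality space of $T(s)$ span $\mathbb Y$.

*Proof.* (a) Take $x',\lambda^1,u',\lambda',x^1$ from Lemma 6.

In situations 1 and 3, use the pair $(x^1,\lambda^0)$ together with $(u',\lambda')$. Only the primal direction has to be chosen anew. If $b'=Ad$, choose $d+x^0-x^1$. Then $s'=s^0-s^1\in T(s^1)\cap(\lambda^0)^\perp$, and $X'\succ0$ on $N\triangleq\ker X^1\cap\ker Y^0$. In situation 3, let $\Pi$ be the orthogonal projector onto $N$. Write $b'-(0,\Pi)=Ad+h$ with $h\in T(s^1)\cap(\lambda^0)^\perp$, and choose $d$. Then $s'=h+(0,\Pi)$ has the same two properties.

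If $q'=Er$, use the pair $(x^0,\lambda^1)$, the vector $x'$, and the dual direction $(-r,\lambda^0-\lambda^1)$. The matrix $Y^0-Y^1$ is positive definite on $\ker X^0\cap\ker Y^1$.

In situation 4, apply Lemma 6 again, now at $(x^1,\lambda^1)$. By (7), the new directions solve (6) at this pair, and $\ker X^1\cap\ker Y^1=\{0\}$.

(b) Assume $\alpha+\beta>0$, and apply Lemma 6 to the feasible direction $(\hat q-q,\hat b-b)$. For a large constant $k$, put
$$\theta\triangleq\frac{\beta}{\sqrt\alpha+2\beta},\qquad\rho\triangleq k\beta(\sqrt\alpha+2\beta).$$
Define $\theta',\rho'$ by exchanging $\alpha$ and $\beta$. Let
$$\begin{aligned}\tilde x&\triangleq(1-\theta-\rho)x^1+\theta x^0+\rho x^\sharp+x',\\ \tilde\lambda&\triangleq(1-\theta'-\rho')\lambda^1+\theta'\lambda^0+\rho'\lambda^\sharp+\lambda',\qquad\tilde u\triangleq u+u'+\rho'(u^\sharp-u).\end{aligned}$$
For small $\alpha$ and $\beta$, (5) with $a=s^0$ and $h=s'/\theta$ shows that $\tilde x\in K(\hat b)$. (If $\beta=0$, then $\tilde x=x^1$.) In the same way, $(\tilde u,\tilde\lambda)\in\mathcal D(\hat q)$.

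We have $E^T\tilde x-v=O(\beta)$ and $\tilde u-u=O(\alpha)$. By cross complementarity and the orthogonality relations in Lemma 6,
$$\langle\tilde s,\tilde\lambda\rangle=O(\theta\alpha+\theta'\beta+\alpha\beta+\rho+\rho')=O(\alpha^2+\beta^2+\beta\sqrt\alpha+\alpha\sqrt\beta).$$
Now (14) follows from (2). □

When $p=0$, we have $\kappa=0$, and $D(x)$ is the feasible set of the directional AVI of [11]. Moreover, $x\in S'$ can then be fixed arbitrarily in (8). Indeed, if $\tilde x\in S'$ and $\tilde x'\in D(\tilde x)$, then $\tilde x'+k(\tilde x-x)\in D(x)$ for large $k$, with the same values of $E^T$ and $(q')^T$. So $\varphi$ is polyhedral and (10) is the directional AVI at any $x\in S'$. This recovers [11, Theorem 4(a),(b)].

The next example shows that part (a) does not extend to all directions and that the exponent $3/4$ in (14) is sharp.

**Example 8.** With parameters $\alpha,\beta,\gamma,\eta\ge0$, consider
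$$\begin{array}{ll}\text{minimize}&\frac12\nu^2+z_1+z_2+\alpha(\xi-2\gamma\zeta)\\[1mm] \text{subject to}&\begin{pmatrix}\xi&\zeta&\beta\\ \zeta&1&\nu\\ \beta&\nu&z_1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\zeta&\eta\\ \eta&z_2\end{pmatrix}\succeq0,\qquad\xi,z_1,z_2\le1.\end{array}$$
The invariant is $\nu$, and the two matrices form one block-diagonal constraint. When the parameters vanish, the feasible set is compact and has a Slater point. The solution $\nu=z_1=z_2=0$, $\xi=\zeta=\frac12$ is strictly complementary to the multiplier $\operatorname{diag}(0,0,1,0,1)$.

The first constraint is equivalent to
$$\begin{pmatrix}\xi-\zeta^2&\beta-\zeta\nu\\ \beta-\zeta\nu&z_1-\nu^2\end{pmatrix}\succeq0.$$
Testing it with the vector $(\sqrt\alpha,-1)$ shows that the objective is at least
$$2\sqrt\alpha\,\beta+\tfrac32\left(\nu-\tfrac23\sqrt\alpha\,\zeta\right)^2+\alpha\left(\tfrac13\zeta^2-2\gamma\zeta\right)+z_2.\tag{15}$$
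If $\alpha>0$ and $\zeta\nu\le\beta$, then the first constraint holds and the bound is attained at
$$\xi=\zeta^2+(\beta-\zeta\nu)/\sqrt\alpha,\qquad z_1=\nu^2+\sqrt\alpha\,(\beta-\zeta\nu).$$

On the ray $\alpha=\beta=\eta=\tau$, $\gamma=0$, the second constraint says that $\zeta>0$ and $z_2\ge\tau^2/\zeta$. Subject to it, the unique minimizer of (15) has
$$\zeta=(3\tau/2)^{1/3},\qquad\nu=(2/3)^{2/3}\,\tau^{5/6}.$$
For small $\tau$, we have $\zeta\nu\le\tau$ and the upper bounds on $\xi,z_1,z_2$ hold. So this $\nu$ is the invariant, and the limit (3) does not exist.

Next let $\eta=0$ and $\gamma=\frac13\beta^{1/2}\alpha^{-1/4}$, with $\alpha>0$ small and $\beta\le\frac12\sqrt\alpha$. The minimizer of (15) has $\zeta=3\gamma$ and $\nu=\frac23\alpha^{1/4}\beta^{1/2}$. It is feasible because $\zeta\nu=\frac23\beta$ and $\xi=\frac43\beta/\sqrt\alpha\le1$. The perturbations of $q$ and $b$ have orders $\alpha$ and $\beta$. Taking $\alpha=\beta$ gives the exponent $3/4$. □

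### 2.3 Second-order cones

Example 8 uses a matrix block of order three. We now show that nothing similar happens for Lorentz cones, which include matrix blocks of order two.

**Lemma 9.** Let $L$ be a linear space of tuples $(y,g_1,h_1,\dots,g_k,h_k)$, where $g_j$ and $h_j$ are vectors of equal dimension. Suppose that $y=0$ for every element of $L$ with $\sum_jg_j^Th_j\le0$. For each $\vartheta\in(0,1]$ there is a constant $c$ such that every tuple $\omega$ with
$$g_j^Th_j\le-\vartheta\,\|g_j\|\,\|h_j\|,\qquad j=1,\dots,k,\tag{16}$$
satisfies $\|y\|\le c\operatorname{dist}(\omega,L)$.

*Proof.* Let $t\triangleq\operatorname{dist}(\omega,L)$; we may assume $t>0$. Hoffman's lemma, applied to finitely many homogeneous systems, gives $c_1\ge1$ with the following property. For every $\theta\ge t$, there is $\omega^*\in L$ with $\|\omega^*-\omega\|\le c_1\theta$ in which each block $g_j$ or $h_j$ of norm at most $\theta$ is replaced by zero.

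Put $\rho\triangleq4c_1/\vartheta$. One of the $2k+1$ intervals $(\rho^it,\rho^{i+1}t)$, $0\le i\le2k$, contains none of the $2k$ block norms. Call it $(\theta,\rho\theta)$ and take the corresponding $\omega^*$.

For each $j$, either one of $g^*_j,h^*_j$ is zero, or both $g_j$ and $h_j$ have norm at least $\rho\theta$. In the second case their relative errors are at most $\vartheta/4$, so
$$(g_j^*)^Th_j^*\le\left(-\vartheta+\vartheta/2+\vartheta^2/16\right)\|g_j\|\,\|h_j\|\le0.$$
Hence $y^*=0$ and $\|y\|\le c_1\theta\le c_1\rho^{2k}t$. □

**Theorem 10.** In the second-order case, suppose that a strictly complementary KKT pair $(x^0,\lambda^0)$ exists. Then $v$ is calm: there is a constant $c$ such that
$$\|v(\hat q,\hat b)-v\|\le c\left(\|\hat q-q\|+\|\hat b-b\|\right)\tag{17}$$
for all $(\hat q,\hat b)\in\mathcal R$ near $(q,b)$. For every feasible direction, the limit (3) exists and is given by a directional AVI (4) over $\mathcal C$.

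*Proof.* Let $t\triangleq\|\hat q-q\|+\|\hat b-b\|$, and take a bounded KKT pair $(\hat x,\hat\lambda)$ from Lemma 1. Subtracting the two KKT equations and multiplying by $\hat x-x^0$ gives
$$(\hat v-v)^TG(\hat v-v)+\langle\hat s,\lambda^0\rangle+\langle s^0,\hat\lambda\rangle=-(\hat q-q)^T(\hat x-x^0)-\langle\hat b-b,\hat\lambda-\lambda^0\rangle=O(t).$$
All terms on the left are nonnegative. Each factor $j$ of $\mathcal C$ is a half-line or a Lorentz cone, and it has one of four types.

1. $s_j^0$ is interior. Then $\lambda^0_j=0$ and $\hat\lambda_j=O(t)$.
2. $\lambda_j^0$ is interior. Then $s^0_j=0$ and $\hat s_j=O(t)$.
3. Both are nonzero boundary points of a Lorentz cone. Choose orthonormal coordinates $(a^+,a^-,a^\perp)$ in which the cone is $\{a^\pm\ge0,\ 2a^+a^-\ge\|a^\perp\|^2\}$, with $s^0_j$ on the first axis and $\lambda_j^0$ on the second. Then $\hat s_j^-$ and $\hat\lambda_j^+$ are $O(t)$.
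4. The factor is a half-line and $s_j^0=\lambda_j^0=0$. Here we write $a^\perp\triangleq a$.

For types 3 and 4, the pairs $(g_j,h_j)\triangleq(\hat s_j^\perp,\hat\lambda_j^\perp)$ satisfy (16) with $\vartheta=1$. For type 4 this is complementarity. For type 3, complementarity and the inequality of arithmetic and geometric means give
$$-g_j^Th_j=\hat s_j^+\hat\lambda_j^++\hat s_j^-\hat\lambda_j^-\ge\|g_j\|\,\|h_j\|.$$

With $\sigma\triangleq-Ad$, consider the following homogeneous system in $(d,\mu)$:
$$EGE^Td+A^*\mu=0,\qquad\mu_j=0\ \text{(type 1)},\qquad\sigma_j=0\ \text{(type 2)},\qquad\sigma^-_j=\mu_j^+=0\ \text{(type 3)}.$$
Let $L$ be the image of its solution space under $y=E^Td$ and $(g_j,h_j)=(\sigma_j^\perp,\mu_j^\perp)$, for $j$ of type 3 or 4. On $L$ we have $y^TGy=\langle\sigma,\mu\rangle=\sum_jg_j^Th_j$, so Lemma 9 applies.

The pair $(\hat x-x^0,\hat\lambda-\lambda^0)$ has residual $O(t)$ in this system, and for it $\sigma=\hat s-s^0+O(t)$. Hence the tuple formed by $\hat v-v$ and the pairs $(\hat s_j^\perp,\hat\lambda_j^\perp)$ is within $O(t)$ of $L$. This proves (17). The last assertion follows from Theorem 3. □

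Calmness cannot be strengthened to the local Lipschitz continuity of [11, Theorem 8]. Project $(\tau,2)$ onto the intersection of the unit disk with the half-plane $x_2\le\beta$. Strict complementarity holds at $(\tau,\beta)=(0,1)$. The first coordinate of the projection is $\tau/\sqrt{4+\tau^2}$ for $\beta=1$, whereas it is $\tau$ for $\beta=1-\tau^2$.

## 3 An Application: Trace-Regularized Regression

Let $\Phi$ be a linear map on symmetric matrices, $d$ a data vector, and $\mu>0$. Consider
$$\operatorname*{minimize}_{X\succeq0}\ \ \tfrac12\|\Phi X-d\|^2+\mu\operatorname{tr}X.$$
This is the semidefinite case with $E^T=\Phi$, $G=I$, $A=-I$, $b=0$ and $q=\mu I-\Phi^*d$. The relaxed Slater condition holds with $(u^\sharp,\lambda^\sharp)=(d,\mu I)$. The solution set $S$ is compact but need not be a singleton. The fitted vector $v=\Phi X$ and the multiplier $Y=\mu I+\Phi^*(v-d)$ are unique.

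Put $N\triangleq\ker Y$ and $V\triangleq\operatorname{range}Y$, and assume that some solution $X^0$ has rank $\dim N$. We claim that the derivative of $v$ along any $(d',\mu')$ is $\Phi X'$, where $(X,X',U)$ is any optimal solution of the convex program
$$\begin{array}{ll}\text{minimize}&\frac12\|\Phi X'-d'\|^2+\mu'\operatorname{tr}X'+\langle Y_{VV},U\rangle\\[1mm] \text{subject to}&X\in S,\qquad X'_{VV}=0,\qquad\begin{pmatrix}X_{NN}&X'_{NV}\\ X'_{VN}&U\end{pmatrix}\succeq0.\end{array}\tag{18}$$

The direction is regular by Theorem 7(a). The trace is constant on $S$, so $S'=S$. A matrix $X'$ lies in $D(X)$ exactly when
$$X'_{VV}=0,\qquad\operatorname{range}X'_{NV}\subseteq\operatorname{range}X_{NN},\qquad X'_{NN}\succeq0\text{ on }\ker X_{NN}.$$
The last requirement can be met by adding a multiple of $X^0-X$, which changes none of $\Phi X'$, $\operatorname{tr}X'$ and $X'_{NV}$. By a Schur complement, minimizing over $U$ enforces the range condition and produces $\kappa(X,X')$. Thus, up to a constant, (18) minimizes $\frac12\|y\|^2+\varphi(y)$. Any minimizer of this function also minimizes $\frac12\|y\|^2+\bar\varphi(y)$, and so solves (10).

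The minimum in (18) is attained. Indeed, $\mu\operatorname{tr}X'=(d-v)^T\Phi X'$ on the feasible set. Hence $\Phi X'$, $U$ and $X'_{NV}$ are bounded along a minimizing sequence, and $X'_{NN}$ can then be chosen bounded.

## 4 Nonlinear Extensions

Now let $G:\mathbb R^\ell\to\mathbb R^\ell$ be continuous and strongly monotone with modulus $\varsigma>0$. Consider the VI defined by $q+EG(E^Tx)$ on $K(b)$, still under the relaxed Slater condition. The first paragraph of the proof of Lemma 1 applies unchanged. So $v(\hat q,\hat b)$ is well defined for $(\hat q,\hat b)\in\mathcal R$ near $(q,b)$.

**Theorem 11.** Suppose that $G$ is differentiable at $v=v(q,b)$, with Jacobian $J$. Then Theorems 5, 7 and 10 hold for the nonlinear VI, with $J$ in place of $G$ in (4) and (10).

*Proof.* The matrix $J$ is positive definite. Replace $G$ by $G_0(y)\triangleq G(v)+J(y-v)$. The result is an AVI whose vector $q$ is shifted by $E(G(v)-Jv)$. This shift affects neither the relaxed Slater condition nor the feasible perturbations. The two nominal problems have the same invariant $v$ and the same KKT pairs.

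Let $\hat v$ and $\hat v_0$ be their invariants at $(\hat q,\hat b)$. Adding the two variational inequalities gives $(G(\hat v)-G_0(\hat v_0))^T(\hat v-\hat v_0)\le0$. Hence
$$\varsigma\|\hat v-\hat v_0\|\le\|G(\hat v_0)-G_0(\hat v_0)\|=o(\|\hat v_0-v\|).\tag{19}$$
The estimates and derivatives obtained for $\hat v_0$ therefore carry over to $\hat v$. □

### Curved constraints

Lemma 9 also applies outside the conic setting. Let
$$K(b)\triangleq\{x:f_j(x)\le b_j,\ j=1,\dots,m\},\qquad f_j(x)\triangleq a_j^Tx+\psi_j(B_jx),$$
where each $\psi_j$ is twice continuously differentiable with an everywhere positive definite Hessian. Affine constraints correspond to $B_j=0$. Convex quadratic functions have this form. So do log-sum-exp functions, after one of their exponentials is factored out.

**Theorem 12.** Let $G$ be continuous and strongly monotone. Suppose that $K(b)_\infty\cap\ker E^T=\{0\}$ and that some point of $K(b)$ satisfies all nonaffine constraints strictly. Suppose also that some KKT pair $(x^0,\lambda^0)$ has $\lambda^0_j>0$ for every active nonaffine constraint, and that $G$ is differentiable at $v=E^Tx^0$.

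(a) The estimate (17) holds for all $(\hat q,\hat b)$ near $(q,b)$ with $K(\hat b)\ne\emptyset$.

(b) If the functions $\psi_j$ are real analytic, then the limit (3) exists whenever $K(b+\tau b')\neq\emptyset$ for small $\tau>0$.

*Proof.* Let $\mathbf 1$ be the vector of ones. The set $K(b+\mathbf 1)$ contains $K(\hat b)$ and has the recession cone $K(b)_\infty$. Hence $\|x\|\le c(1+\|E^Tx\|)$ on it. By Hoffman's lemma, $K(\hat b)$ contains a point $\tilde x$ close to the given Slater point. Strong monotonicity then gives
$$(x-\tilde x)^T(\hat q+EG(E^Tx))>0$$
for all $x\in K(\hat b)$ outside a fixed ball. So solutions exist [7, Proposition 2.2.3] and are uniformly bounded. The Slater point bounds the multipliers of the nonaffine constraints, and Hoffman's lemma lets us choose the others bounded. Inequality (19) holds for any convex feasible set, so we may assume that $G$ is linear.

Let $(\hat x,\hat\lambda)$ be a bounded KKT pair of $(\hat q,\hat b)$. Put $t\triangleq\|\hat q-q\|+\|\hat b-b\|$, $d\triangleq\hat x-x^0$, $y\triangleq E^Td$ and $c_j\triangleq\nabla f_j(x^0)$. Denote the slacks by $\hat s_j$ and $s_j^0$. By convexity, the numbers
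$$r_j\triangleq f_j(\hat x)-f_j(x^0)-c_j^Td,\qquad\hat r_j\triangleq f_j(x^0)-f_j(\hat x)+\nabla f_j(\hat x)^Td$$
are nonnegative. Subtracting the two KKT equations and multiplying by $d$ gives
$$y^TGy+\sum_j\left[\hat\lambda_j(s_j^0+\hat r_j)+\lambda_j^0(\hat s_j+r_j)\right]=O(t).$$
Thus $\hat\lambda_j=O(t)$ if $s_j^0>0$, and $c_j^Td=O(t)$ for $j\in I\triangleq\{j:\lambda_j^0>0\}$. The constraints in $I_0\triangleq\{j:s_j^0=\lambda_j^0=0\}$ are affine. Define
$$(g_j,h_j)\triangleq\begin{cases}\big(B_jd,\ -\hat\lambda_j[\nabla\psi_j(B_j\hat x)-\nabla\psi_j(B_jx^0)]\big),&j\in I,\\ (\hat s_j,\ \hat\lambda_j),&j\in I_0.\end{cases}$$
The Hessians are bounded and uniformly positive definite on bounded sets. Hence (16) holds with a fixed $\vartheta>0$.

With $\mu_j\triangleq\hat\lambda_j-\lambda_j^0$, these quantities have residual $O(t)$ in the homogeneous linear system
$$\begin{gathered}EGy+\sum_{j\in I}(\mu_jc_j-B_j^Th_j)+\sum_{j\in I_0}h_jc_j=0,\qquad y=E^Td,\\ c_j^Td=0,\quad g_j=B_jd\quad(j\in I),\qquad g_j=-c_j^Td\quad(j\in I_0).\end{gathered}$$
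Multiplying the first equation by $d$ shows that every exact solution satisfies $y^TGy=\sum_jg_j^Th_j$. Lemma 9, applied to the projection of the solution space onto $(y,g,h)$, proves (a).

In (b), the graph of $\tau\mapsto v(q(\tau),b(\tau))$ for small $\tau$ is the projection of a bounded semianalytic set of KKT tuples. The quotient in (3) is therefore globally subanalytic. It is bounded by (a), so it converges. □

**Closing remarks.** Under the Slater conditions and strict complementarity, directional differentiability of the invariant extends from polyhedra to second-order cones in every feasible direction. For semidefinite constraints it extends to each of $q$ and $b$ separately, but not to all joint directions. Our explicit formula (10) is proved only for regular directions. For the other directions of differentiability in the conic setting we have the representation (4), whose data are defined by a limit, and Theorem 12 gives existence without a formula. We also do not know whether, under strict complementarity, the directions of nondifferentiability of a semidefinite problem always form a set of measure zero.
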